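# FROM ORDER TO RANK: A LIFTING THEOREM FOR MULTILAYER PERCEPTRON MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study machines which consult perceptrons of order $k$, with arbitrary real weights, in $t$ adaptive rounds, and which may do anything at all with the answers. Let $f$ be any Boolean function, and replace each of its inputs by the parity of $4k+1$ bits. We prove that if such a machine computes the result with $r_j$ perceptrons in round $j$, then $f$ is computed by a *single* perceptron of order $r_1\cdots r_t\,(2^k\log n)^{O(t)}$, with the same bound on the bit length of its weights. Without the replacement this is false. Thus every lower bound on perceptron order lifts to a lower bound for multilayer machines. For parity the bound is optimal up to logarithmic factors, for every fixed order and number of rounds. In particular, a network with $t$ hidden layers of piecewise polynomial units needs $n^{1/t}/\mathrm{polylog}\,n$ units to compute parity.

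## 1. Introduction.

A *figure* on a retina of $n$ points is a vector $x\in\{\pm1\}^n$, and a *predicate* is a $\pm1$-valued function of figures. A *perceptron of order $k$* is a predicate $\operatorname{sgn}p(x)$, where $p$ is a real polynomial of degree at most $k$.

There are two classical measures of a predicate. Minsky and Papert [2] allow one perceptron and ask for its *order*. Abelson [1] allows an arbitrary function of several perceptrons of order 1 and asks for their number, the *rank*. He closes by asking for a theory which contains both, and which explains why a recognizer must be able to focus on local features as well as combine them globally.

We therefore consider machines with three resources: the order of their perceptrons, the number of them, and the number of *glances*. At each glance the machine chooses new perceptrons in the light of what it has seen. Our main theorem converts lower bounds on the order of one perceptron into lower bounds for all such machines.

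For small integer weights the conversion is known. Newman's rational approximation [3] lets one merge several perceptrons into one; see Paturi and Saks [4], Beigel, Reingold and Spielman [5], and Fortnow and Reingold [6]. For unrestricted weights it fails as badly as possible: Sherstov [7] found a conjunction of two order 1 perceptrons which has order $\Omega(n)$. We show that this obstruction disappears once each input is hidden in a block of constant size. Lifting through an encoding of the inputs goes back to Krause and Pudlák [8]. Nisan's communication method [9] also handles unrestricted weights, but says nothing about predicates, such as parity, which need little communication.

For parity, the following bounds were known.

* *Order 1, one glance.* Abelson's bound is logarithmic. Stronger ones come from the problem of slicing all edges of the cube [10, 11, 12, 13, 14]. The best is $\Omega(n/\log n)$, due to Wang and Zhang [15].
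* *Order $k\ge2$, one glance.* The sensitivity bound of [16] gives $\sqrt n/8k$. Tseng and Volberg [17] reach $n/\log n$ for random quadrics.
* *Threshold networks with $t$ hidden layers.* Impagliazzo, Paturi and Saks [18] obtained $\Omega(n^{1/2t})$ units, and Zhou and Li [19] obtained $n^{2/(3t-1)}$ up to logarithms.

We obtain the correct exponent $1/t$ for every fixed order and every $t$. For one glance at order 1, the bound of [15] remains better than ours by logarithmic factors.

Section 2 defines the machines. Section 3 states the Lifting Theorem and reduces it to a Focusing Theorem, which is proved in Sections 4–6. Section 7 treats parity and layered networks. Section 8 returns to Abelson's stratification and saturation phenomena, and determines the rank of all symmetric predicates up to logarithmic factors.

## 2. Perceptron Machines.

Since the cube is finite, we may shift thresholds slightly and assume that the polynomial of a perceptron vanishes at no figure.

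**Definition 2.1.** A *machine of order $k$ and rank $(r_1,\dots,r_t)$*, where $k,r_j\ge1$, examines a figure in $t$ glances. At glance $j$ it selects $r_j$ perceptrons of order $k$, as an arbitrary function of the earlier answers, and receives their values. Its output is an arbitrary function of all the answers. A *cell* is the set of figures producing one complete list of answers.

Abelson's machines have $k=t=1$. Those of Minsky and Papert have $t=r_1=1$. We make two observations.

1. Fixing some points of the retina leaves a machine of the same order and rank on the others.
2. If $\prod_j(r_j+1)\ge n+1$, a machine of order 1 can find the number of points in the figure. At glance $j$ it divides the interval of remaining possibilities into $r_j+1$ nearly equal parts.

Throughout the paper we write

$$\ell=\lceil\log_2 16n\rceil,\qquad \Delta(c)=\ell\prod_{j=1}^t\big(c^k\ell^3r_j\big).$$

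## 3. Lifting.

**Definition 3.1.** Let $f$ be a predicate on $N$ points. Take a retina of $n=(4k+1)N$ points, divided into $N$ blocks of size $4k+1$. The *hidden form* of $f$ is $f^{\oplus}(x)=f(z_1,\dots,z_N)$, where $z_b$ is the product of the coordinates of $x$ in block $b$.

**3.2 Lifting Theorem.** *There is an absolute constant $c$ with the following property. If a machine of order $k$ and rank $(r_1,\dots,r_t)$ computes $f^\oplus$, then some polynomial $P$ of degree at most $\Delta(c)$ satisfies*

$$2^{-\Delta(c)}\le f(z)P(z)\le1\qquad\text{for all }z\in\{\pm1\}^N.$$

Scaling $P$ and rounding its coefficients gives a perceptron for $f$ with integer weights of $O(\Delta(c)\log n)$ bits.

The block size is optimal up to a constant factor. With blocks of size $k$, the machine can apply order 1 perceptrons directly to $z$, and Sherstov's example refutes the conclusion.

To prove the theorem we show that a function of low degree can single out one cell.

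**Definition 3.3.** Let the retina be divided into blocks of size $g$. A function has *block degree* at most $D$ if it is a sum of functions each depending on at most $D$ blocks. A distribution $\mu$ on figures is *hiding* if it is a finite mixture $\sum_z\nu(z)\mu_z$, where under each $\mu_z$ the blocks are independent and every set of at most $4k$ coordinates is uniformly distributed.

No condition is placed on $\nu$.

**3.4 Focusing Theorem.** *There is an absolute constant $c_0$ such that, with $\Delta=\Delta(c_0)$, the following holds. For every machine of order $k$ and rank $(r_1,\dots,r_t)$, and every hiding $\mu$, there are a cell $K$ and a function $Q:\{\pm1\}^n\to[-1,1]$ of block degree at most $\Delta$ with*

$$\mathbb E_\mu Q^2\ge2^{-g\Delta},\qquad \mathbb E_\mu\big[Q^2\,1_{x\notin K}\big]\le4^{-\ell}\,\mathbb E_\mu Q^2 .$$

**Proof of Theorem 3.2 from Theorem 3.4.** Let $g=4k+1$, and let $\mu_z$ be uniform on the figures with block products $z$. For any distribution $\nu$ on $\{\pm1\}^N$, the mixture $\mu=\sum\nu(z)\mu_z$ is hiding. Take $Q$ and $K$ from Theorem 3.4, let $s=\pm1$ be the output of the machine on $K$, and put

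$$P_\nu(z)=s\,\mathbb E_{\mu_z}Q^2 .$$

The mean under $\mu_z$ of a function of $2\Delta$ blocks depends on at most $2\Delta$ coordinates of $z$. So $P_\nu$ has degree at most $2\Delta$, and $|P_\nu|\le1$. If $f(z)\ne s$, then $\mu_z(K)=0$. Hence

$$\mathbb E_\nu[fP_\nu]\ge(1-2\cdot4^{-\ell})\,\mathbb E_\mu Q^2\ge2^{-g\Delta-1}.$$

The functions of degree at most $2\Delta$ which are bounded by 1 form a compact convex set. By the minimax theorem, one of them satisfies $f(z)P(z)\ge2^{-g\Delta-1}$ for every $z$. Since $g\Delta+1\le6^k\Delta$, we may take $c=6c_0$. ∎

## 4. Weights and Influence.

Fix a hiding distribution, and put

$$\gamma=\frac{9^{-k}}{16},\qquad\delta=\frac{9^{-k}}{18k},\qquad W=2^{k\ell}.$$

Draw $z$ from $\nu$ and then $x$ from $\mu_z$. Norms are $L^2$ norms for the pair $(z,x)$. Let $E_b$ be conditional expectation given $z$ and all blocks other than $b$. The blocks are independent given $z$, so the $E_b$ are commuting orthogonal projections.

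A *face* $C$ is a set of figures obtained by fixing the contents of some blocks. Their number is the *codimension* of $C$, and the other blocks are *free*. We write $\langle\omega\rangle_C=\mathbb E_\mu[\omega1_C]$.

**Definition 4.1.** A *weight of degree $D$* on $C$ is a sum of squares $\omega=\sum_aQ_a^2$, where each $Q_a$ has block degree at most $D$, and $\langle\omega\rangle_C>0$. It defines a probability $\Pr_\omega(G)=\langle\omega1_G\rangle_C/\langle\omega\rangle_C$. The *influence* of a free block $b$ is

$$\|(1-E_b)(\sqrt\omega\,1_C)\|^2\big/\langle\omega\rangle_C .$$

The weight is *regular* on $C$ if every influence is at most $\delta$.

**Lemma 4.2.** *The influences of a weight of degree $D$ sum to at most $D$.*

**Proof.** Consider the self-adjoint operator $\sum_{b\text{ free}}(1-E_b)$. If $\varphi$ depends on at most $D$ blocks, then $\varphi1_C$ is fixed by $E_b$ for all other free $b$. So it lies in the span of the eigenvectors with eigenvalue at most $D$. The same then holds for $Q_a1_C$, and therefore

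$$\sum_{b\text{ free}}\|(1-E_b)(Q_a1_C)\|^2\le D\|Q_a1_C\|^2 .$$

For any $\varphi$ we have $\|(1-E_b)\varphi\|^2=\frac12\mathbb E(\varphi(x)-\varphi(x'))^2$, where $x'$ is obtained by resampling block $b$ given $z$. The triangle inequality gives

$$\big(\sqrt{\omega(x)}-\sqrt{\omega(x')}\big)^2\le\sum_a\big(Q_a(x)-Q_a(x')\big)^2 .$$

Take expectations over $x\in C$ and sum over the free blocks. ∎

The next lemma uses the familiar device of fixing influential variables, as in [20].

**Lemma 4.3.** *Let $\omega$ be a weight of degree $D$ on $C$. There is a partition of $C$ into faces such that $\omega$ is regular on every part of positive probability. If a part is chosen according to $\Pr_\omega$, the expected increase in codimension is at most $D/\delta$.*

**Proof.** As long as some part $C'$ of positive probability has a block $b$ of influence greater than $\delta$, split $C'$ according to the contents of $b$. Consider the sum of $\|(1-E_{b'})(\sqrt\omega\,1_{C'})\|^2$ over all parts $C'$ and their free blocks $b'$. By Lemma 4.2 it starts at no more than $D\langle\omega\rangle_C$.

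A split distributes the terms with $b'\ne b$ among the new parts. It deletes the term for $b$, which exceeds $\delta\langle\omega\rangle_{C'}$. Hence the sum of $\Pr_\omega(C')$ over all faces ever split is at most $D/\delta$. This sum is the expected increase in codimension. ∎

The hiding property is used in the following lemma. It is a quantitative relative of the exponentially weak form of the polynomial compatibility conjecture proved in [21].

**Lemma 4.4.** *If $\omega$ is regular on $C$ and $p$ has degree at most $k$, then*

$$\Pr\nolimits_\omega\big(|p|\ge W^{-1}\max\nolimits_C|p|\big)\ge2\gamma .$$

**Proof.** Call the event $G$. On $C$ write $p=\sum_Ua_Ux^U$ in the coordinates of the free blocks. We may assume this is not zero. Choose $U_0$ to maximize $|a_U|(3n)^{|U|}$, and put $a=|a_{U_0}|$. Then $|U_0|\le k$. Since $(1+1/3n)^n<1.4$, we have

$$\max_C|p|\le1.4\,(3n)^ka,\qquad\sum_{U\supsetneq U_0}|a_U|\le0.4\,a .$$

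In particular, $G$ contains every $x\in C$ with $|p(x)|\ge0.3a$.

Let $B$ be the set of blocks meeting $U_0$, so $|B|\le k$. Condition on $z$ and on the blocks outside $B$, consistently with $C$. In the resulting polynomial $p'$, the coefficient of $x^{U_0}$ has absolute value at least $0.6a$. Since $\mu$ is hiding, the second and fourth moments of $p'$ are the same as under the uniform distribution. Thus $\mathbb Ep'^2\ge(0.6a)^2$, and Bonami's inequality [22, §9.1] gives $\mathbb Ep'^4\le9^k(\mathbb Ep'^2)^2$. By the Paley–Zygmund inequality, $|p'|\ge0.3a$ with probability at least $\frac9{16}9^{-k}$. So the conditional probability of $G$ is at least $\kappa=9^{-k}/2$.

Now put $\varphi=\sqrt\omega\,1_C$ and $\bar\varphi=\prod_{b\in B}E_b\varphi$. Regularity gives

$$\|\varphi-\bar\varphi\|^2\le\sum_{b\in B}\|(1-E_b)\varphi\|^2\le k\delta\|\varphi\|^2=\tfrac\kappa9\|\varphi\|^2 .$$

In particular $\|\bar\varphi\|\ge\frac56\|\varphi\|$. The function $\bar\varphi$ vanishes off $C$ and depends only on the data on which we conditioned. Hence $\|1_G\bar\varphi\|^2\ge\kappa\|\bar\varphi\|^2$, and

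$$\|1_G\varphi\|\ge\sqrt\kappa\,\big(\tfrac56-\tfrac13\big)\|\varphi\| .$$

Squaring gives $\Pr_\omega(G)\ge\kappa/4=2\gamma$. ∎

## 5. Bringing the Perceptrons into Range.

Define the integers

$$J=2\ell/\gamma=32\cdot9^k\ell,\qquad T=13k\ell J,$$

and the following version of Newman's product [3]:

$$h(s)=\prod_{l=1}^T\frac{s+2^{-l}}{1+2^{-l}} .$$

**Lemma 5.1.**

(i) *We have $|h|\le1$ on $[-1,1]$. On $[0,1]$, $h$ is positive and $h(s)\ge s^T$.*

(ii) *If $2^{-T}\le s\le1$, then $|h(-s)|\le h(s)/3$.*

(iii) *If $|s|\le2^{-T}$, then $|h(s)|\le2^{-T(T-1)/2}$.*

**Proof.** Part (i) holds factor by factor. For (ii), every ratio $|s-2^{-l}|/(s+2^{-l})$ is at most 1, and it is at most $1/3$ for an $l$ with $2^{-l}\le s\le2^{1-l}$. For (iii), factor $l$ has absolute value at most $2^{1-l}$. ∎

For an integer $M\ge1$ put

$$w(s)=\tfrac12\big(h(s)^{2M}+h(-s)^{2M}\big),\qquad A=W^{4MT}.$$

On $[-1,1]$ we have $0<w\le1$ and $w(s)\ge\frac12|s|^{2MT}$.

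By (ii), $h(p/\lambda)$ detects the sign of $p$ provided that $|p|$ lies between $2^{-T}\lambda$ and $\lambda$. With unrestricted coefficients, however, one polynomial may be extremely small wherever the others are large. The main step of the paper is to bring all the polynomials into range at once.

**5.2 Range Lemma.** *Let $\omega_0$ be a weight of degree $D_0$ on a face $C_0$, and let $\beta$ be any nonnegative measure on the cube. Let $p_1,\dots,p_r$, where $1\le r\le n$, be polynomials of degree at most $k$ with no zeros on the cube. Then there are a face $C\subset C_0$ and numbers $\lambda_i\ge\max_C|p_i|$ such that*

$$\omega=\omega_0\prod_{i=1}^rw(p_i/\lambda_i)$$

*is a weight on $C$ of degree $D=D_0+rkMT$, and*

(a) $\operatorname{codim}C-\operatorname{codim}C_0\le4JD/\delta$,

(b) $\Pr_\omega\big(|p_i|<2^{-T}\lambda_i\text{ for some }i\big)\le9^{-M}$,

(c) $\beta(C)/\langle\omega\rangle_C\le A^{2r}\,\beta(C_0)/\langle\omega_0\rangle_{C_0}$.

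The measure $\beta$ will record the errors made at earlier glances.

**Proof.** We maintain a face $C$ and a set $S\subset\{1,\dots,r\}$ of *admitted* indices. Each $i\in S$ has a scale $\lambda_i\ge\max_C|p_i|$, and we write $w_i=w(p_i/\lambda_i)$. Put

$$Z(S)=\Big\langle\omega_0\prod_{i\in S}w_i\Big\rangle_C,$$

$$Y(S,\varepsilon)=\Big\langle\omega_0\prod_{i\in S}(w_i+\varepsilon)\Big\rangle_C=\sum_{V\subset S}\varepsilon^{|V|}Z(S\setminus V).$$

After $j$ stages we shall have

$$Z(S)>0,\qquad Y(S,A^{-3j})\le3Z(S).\tag{5.3}$$

This holds at the start, with $C=C_0$ and $S=\emptyset$.

Suppose that it holds after $j$ stages, and that $m=r-|S|$ is positive. Put $\varepsilon=A^{-3j}$ and $u=\lceil\gamma m\rceil$. The next stage admits $u$ indices and dismisses at most $u/2$.

*Step 1: Restrict.* Apply Lemma 4.3 to $\omega_0\prod_Sw_i$. The quantities $Y$, $Z$ and $\beta$ are additive over the parts, and a part is chosen with probability proportional to its value of $Z$. So the expectations of $Y/Z$ and $\beta/Z$ on the random part are at most their present values. By Markov's inequality, applied three times, there is a part with $Z(S)>0$ on which

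* the codimension has grown by at most $4D/\delta$,
* $Y(S,\varepsil)\le12Z(S)$, and
* $\beta/Z$ has grown by a factor of at most 4.

Replace $C$ by this part. The weight is now regular, and the old scales still bound their polynomials.

*Step 2: Admit.* For $i\notin S$ put $\lambda_i=\max_C|p_i|$ and $G_i=\{|p_i|\ge\lambda_i/W\}$. By Lemma 4.4, the number of these $m$ events which occur has mean at least $2\gamma m$. So it is at least $\gamma m$, and hence at least $u$, with probability at least $\gamma$.

There are at most $n^u$ sets of $u$ indices. For one of them, $I$, all the $G_i$ with $i\in I$ occur together with probability at least $\gamma n^{-u}$. Put $S'=S\cup I$. On $G_i$ we have $w_i\ge\frac12W^{-2MT}$. Since $2n/\gamma\le W^3$, it follows that

$$Z(S')\ge W^{-(2MT+3)u}Z(S).$$

Each new factor $w_i+\varepsilon$ is at most 2, and $24W^{2MT+3}\le A$. Therefore

$$Y(S',\varepsilon)\le12\cdot2^uZ(S)\le A^uZ(S').\tag{5.4}$$

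Likewise, since the beginning of the stage, $\beta/Z$ has grown by a factor of at most $A^u$.

*Step 3: Dismiss.* Put $\theta=\varepsilon/A^2$, and choose $V\subset S'$ to maximize $\theta^{|V|}Z(S'\setminus V)$. Comparing with the empty set and using (5.4), we get

$$A^{2|V|}Z(S')\le\varepsilon^{|V|}Z(S'\setminus V)\le Y(S',\varepsilon)\le A^uZ(S').$$

Hence $|V|\le u/2$. The new admitted set is $S''=S'\setminus V$, and we forget the scales of the dismissed indices. Removing factors $w_i\le1$ cannot increase $\beta/Z$.

Maximality of $V$ gives $\theta^{|V'|}Z(S''\setminus V')\le Z(S'')$ for every $V'\subset S''$. Consequently

$$Y(S'',\theta/A)\le(1+1/A)^rZ(S'')\le3Z(S''),$$

because $A\ge r$. Since $\theta/A=A^{-3(j+1)}$, condition (5.3) is restored.

*Termination.* Each stage reduces $m$ by at least $u/2\ge\gamma m/2$. As $r(1-\gamma/2)^J\le re^{-\ell}<1$, all indices are admitted after at most $J$ stages. This proves (a). The numbers $u$ sum to at most $2r$, which proves (c).

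For (b), put $\varepsilon=A^{-3J}$. Since $Y$ increases with $\varepsilon$, (5.3) gives $Y(S,\varepsilon)\le3Z(S)$ at the end. If $|p_i(x)|<2^{-T}\lambda_i$ for some $i$, then Lemma 5.1(iii) gives $w_i(x)\le\tau=2^{-MT(T-1)}$. At such a point, $\prod(w_i+\varepsilon)\ge(\varepsilon/\tau)\prod w_i$. The probability in (b) is therefore at most

$$3\tau/\varepsilon=3\cdot2^{-MT(T-1-12k\ell J)}\le3\cdot2^{-MT}\le9^{-M}.\qquad∎$$

An iteration over a shrinking set of troublesome hyperplanes also appears, with different tools, in Xie's work [14].

## 6. Focusing.

We first treat one glance. Put $H=6k\ell T$.

**Lemma 6.1.** *In the setting of the Range Lemma, suppose that $M\ge\ell$ and*

$$\beta(C_0)\le4^{-HrM}\langle\omega_0\rangle_{C_0}.$$

*For $\sigma\in\{\pm1\}^r$ put*

$$\omega_\sigma=2^{-r}\omega_0\prod_ih(\sigma_ip_i/\lambda_i)^{2M}.$$

*Let $\beta_\sigma$ be obtained from $\beta$ by adding the mass $\omega_\sigma(x)\mu(x)$ at every $x\in C$ where $(\operatorname{sgn}p_i(x))_i\ne\sigma$. Then for some $\sigma$ we have $\langle\omega_\sigma\rangle_C>0$ and*

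$$\beta_\sigma(C)\le4^{-M}\langle\omega_\sigma\rangle_C .$$

**Proof.** We have $\sum_\sigma\omega_\sigma=\omega$. Suppose all the polynomials are in range at $x$. By Lemma 5.1(ii), for each $i$ the terms with $\sigma_i\ne\operatorname{sgn}p_i(x)$ contribute at most $9^{-M}\omega(x)$. Using (b) for the other points, and then (c), we obtain

$$\frac{\sum_\sigma\beta_\sigma(C)}{\sum_\sigma\langle\omega_\sigma\rangle_C}\le2^rA^{2r}4^{-HrM}+(r+1)9^{-M}.$$

The first term equals $2^{r-4k\ell TMr}$ and is at most $\frac12 4^{-M}$. The second is also at most $\frac12 4^{-M}$, since $r+1\le2^{\ell-1}\le2^{M-1}$. Some $\sigma$ with $\langle\omega_\sigma\rangle_C>0$ has a ratio no larger than the ratio of the sums. ∎

**Proof of the Focusing Theorem.** If some $r_j$ exceeds $n$, then $\Delta\ge n$, and we may take for $Q$ the indicator of a most probable figure. So assume that all $r_j\le n$.

A later glance can magnify the errors of an earlier one, so we give the earlier glances more accuracy. Put

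$$M_t=\ell,\qquad M_{j-1}=Hr_jM_j\quad(j=t,\dots,1).$$

Start with the whole cube as $C_0$, with $\omega_0=1$, and with $\beta_0$ equal to $4^{-M_0}$ times the uniform distribution.

Suppose the answers $\sigma^1,\dots,\sigma^{j-1}$ have been chosen. They determine the polynomials of glance $j$. Apply Lemma 6.1 to these polynomials, with $C_{j-1}$, $\omega_{j-1}$, $\beta_{j-1}$ and $M=M_j$. We obtain $\sigma^j$, $C_j$, $\omega_j$ and $\beta_j$ with

$$\beta_j(C_j)\le4^{-M_j}\langle\omega_j\rangle_{C_j}.\tag{6.2}$$

This is the hypothesis needed at the next glance.

Let $K_j$ be the set of figures whose first $j$ answers are $\sigma^1,\dots,\sigma^j$. We claim that $\beta_j\ge\omega_j\mu$ at every point of $C_j\setminus K_j$. Outside $K_{j-1}$ this follows by induction, since $\beta_j\ge\beta_{j-1}$ and $\omega_j\le\omega_{j-1}$ on $C_j$. On $K_{j-1}\setminus K_j$ it follows from the definition of $\beta_j$.

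Each $\omega_j$ is a single square. Write $\omega_t=F^2$, and put $Q=1_{C_t}F$ and $K=K_t$. Then $|Q|\le1$, and the claim together with (6.2) gives

$$\mathbb E_\mu[Q^21_{x\notin K}]\le\beta_t(C_t)\le4^{-\ell}\,\mathbb E_\mu Q^2 .$$

Writing $d$ for the codimension of $C_t$, we also have

$$\mathbb E_\mu Q^2\ge\beta_0(C_t)=4^{-M_0}2^{-gd}.$$

It remains to count. The block degree of $F$ is at most

$$\sum_jr_jkM_jT=\sum_j\frac{M_{j-1}}{6\ell}\le\frac{M_0}{3\ell}.$$

By (a),

$$d\le t\cdot\frac{4J}{\delta}\cdot\frac{M_0}{3\ell}=768\,tk\,81^kM_0 .$$

The block degree of $Q$ is at most the sum of these two bounds. Thus the theorem holds for any $\Delta\ge770\,tk\,81^kM_0$. Finally,

$$M_0=\ell\prod_{j}\big(2496\,k^29^k\ell^3r_j\big),$$

so $c_0=10^{10}$ suffices. This proves Theorem 3.4, and with it Theorem 3.2. ∎

## 7. Parity; Layered Networks.

**7.1 Parity Theorem.** *There is an absolute constant $c_1$ such that any machine of order $k$ and rank $(r_1,\dots,r_t)$ computing parity on $n\ge2$ points satisfies*

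$$r_1r_2\cdots r_t\ge\frac{n}{c_1^{kt}\log^{3t+1}n}.$$

**Proof.** We may assume $n\ge4k+1$. Fix all but $(4k+1)N$ points, where $N=\lfloor n/(4k+1)\rfloor$. Up to sign, what remains is the hidden form of parity on $N$ points. Parity on $N$ points has order $N$ [2, §3.1], so Theorem 3.2 gives $\Delta(c)\ge N$. ∎

By Observation 2, the condition $\prod(r_j+1)\ge n+1$ is sufficient already at order 1. For fixed $k$ and $t$, then, the trade-off between the glances is determined up to logarithmic factors. In particular, the product of ranks in Theorem 3.2 cannot be replaced by their sum.

The bound also applies to the predicates "the number of components is even" and "the Euler characteristic is even" on a square retina. Restrict to figures supported on a sublattice of isolated squares, where both predicates become parity.

**Definition 7.2.** In a *network of degree $e$*, each hidden unit forms a polynomial of degree at most $e$ in the inputs and the outputs of all earlier layers. It then applies an activation which is a polynomial of degree at most $e$ on each of at most $e$ intervals partitioning $\mathbb R$. The output unit thresholds a polynomial of degree at most $e$ in the inputs and the hidden units. All coefficients are arbitrary reals.

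This includes threshold units, rectified linear units and their powers, and units which multiply their inputs.

**Theorem 7.3.** *Fix $e$ and $t$, and put $k=e^{2t+1}$. If a network of degree $e$ with hidden layers of widths $m_1,\dots,m_t\ge1$ computes $f^\oplus$, then*

$$m_1\cdots m_t=\Omega\big(\operatorname{order}(f)/\log^{3t+4}n\big).$$

*In particular, such a network needs $n^{1/t}/\mathrm{polylog}\,n$ units to compute parity.*

**Proof.** Suppose we know which interval is used by each unit before layer $j$. Then the argument of each unit in layer $j$ is a known polynomial in $x$ of degree at most $e^{2j-1}$. Its interval is found by at most $e$ comparisons. One more comparison, of degree at most $k$, gives the output. So the network is a machine of order $k$ and rank $(em_1,\dots,em_t,1)$. Apply Theorems 3.2 and 7.1. ∎

The exponent is optimal, since $O(n^{1/t})$ threshold units in $t$ hidden layers compute parity [23].

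## 8. Stratification and Saturation.

Both [1] and [2] use enormous coefficients to compute predicates with surprisingly small machines. This is the *stratification* phenomenon. The bound on the weights in Theorem 3.2 shows that it does not survive hiding.

**Example 8.1.** Let $f$ say whether the last occupied point in a row of $N$ points has an odd position. It has order 1, with exponentially growing coefficients. If its inputs are hidden in blocks of size $k$, one perceptron of order $k$ still computes it.

Beigel [24] proved that an integer perceptron of order $d$ for $f$ has total weight $2^{\Omega(N/d^2)}$. Theorem 3.2 therefore forces $\Delta(c)^3\log n=\Omega(N)$. So with blocks of size $4k+1$, for fixed $k$, a one-glance machine needs rank $N^{1/3}/\mathrm{polylog}\,N$.

Abelson's *saturation* theorem finds a figure in whose presence another figure is invisible to the machine. It assumes that the coefficients are uniform in the retina and that the nonzero ones are bounded away from zero. For changes of a single point, neither assumption is needed.

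**Corollary 8.2.** *For every machine there is a figure $x$ such that all but at most $5\Delta(c_0)$ of the single-point changes to $x$ leave every answer unchanged.*

**Proof.** Apply Theorem 3.4 with $g=1$ and $\mu$ uniform. Then $Q$ has ordinary degree at most $\Delta$, so its Fourier expansion gives

$$\sum_{\text{edges }xy}(Q(x)-Q(y))^2\le2\Delta\sum_xQ(x)^2 .$$

For $x\in K$, let $v(x)$ count its neighbors outside $K$. Summing $Q(x)^2\le2(Q(x)-Q(y))^2+2Q(y)^2$ over these edges, we obtain

$$\sum_{x\in K}v(x)Q(x)^2\le(4\Delta+2n4^{-\ell})\sum_xQ(x)^2\le5\Delta\sum_{x\in K}Q(x)^2 .\qquad∎$$

Now let $\psi$ depend only on the number of occupied points. Call $l\in\{0,\dots,n-1\}$ an *alternation* if the values of $\psi$ at $l$ and $l+1$ points differ. If there are $a$ alternations, then $a$ perceptrons of order 1 compute $\psi$ in one glance. No fixed order does much better.

**Theorem 8.3.** *A one-glance machine of order $k$ computing a symmetric predicate with $a$ alternations has rank $r\ge a/(30c_0^k\ell^6)$.*

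**Proof.** Assume $a\ge1$. After complementing figures if necessary, at least half of the alternations satisfy $l\le(n-1)/2$. Among these, a set of $a'\ge a/2\ell$ satisfy $m\le l+1<2m$ for a single power of two $m$. Note that $a'\le m\le(n+1)/2$.

Leave $m$ points free, and fix the others with $s$ of them occupied. Choose $s$ uniformly from $\{0,\dots,\min(2m-2,n-m)\}$. For each $v\in\{0,\dots,m-1\}$, all $a'$ values $s=l-v$ are available. So $v+s$ is an alternation with probability at least $a'/2m$.

Take $q=\lceil2m\ell/a'\rceil\le3m\ell/a'$ independent choices of $s$. Since $me^{-\ell}<1$, for some outcome every $v$ is carried to an alternation by at least one choice. The $q$ restricted machines together then distinguish the ends of every edge of the $m$-cube. Corollary 8.2 gives $m\le5c_0^k\ell^4qr$, whence $a'\le15c_0^k\ell^5r$. ∎

## 9. Conclusion.

Order and rank were introduced as complementary measures, and for unrestricted weights the second does not control the first. The Lifting Theorem shows that an encoding of constant size restores that control, for every predicate at once.

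The results also give one precise form to Abelson's guess about focusing. A machine which redirects its attention $O(\log n)$ times computes parity with one perceptron of order 1 at each glance. A machine of fixed order limited to $t$ glances needs $n^{1/t-o(1)}$ perceptrons, whatever their coefficients and however it combines the answers.

Two gaps remain. We have not removed the logarithmic factors, so we do not settle whether parity has linear rank. Our bounds also lose a factor exponential in $k$, which comes from Lemma 4.4. For fixed $t$ they give the correct exponent for all $k=o(\log n)$, but they are vacuous once $k$ reaches $\log n$. Since $\lceil n/k\rceil$ perceptrons of order $k$ compute parity in one glance, it is natural to ask whether $rk\ge n^{1-o(1)}$ is necessary at every order.
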